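# Profitable and Harmful Lies: Constrained Imitative Deception in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who learns from attacks can be misled by an attacker who imitates false payoffs. If he may imitate any payoff, he is known to force the `Maximin` outcome. If his lies are constrained, his problem has so far been handled by mixed integer programming. This paper asks whether a constrained attacker must choose between helping himself and harming the defender. We show that he need not, provided that he attacks one target, the defender is free to reduce coverage, and every permitted lie can be scaled back toward the truth target by target. The supremum of his utility is then an explicit function of the lowest utility he can inflict on her.

Without scheduling constraints, this yields strongly polynomial algorithms for that supremum under value bounds around the truth, under a limit on the number of misreported targets, and under both. With schedules, the target-limited problem is NP-hard. In normal-form Stackelberg games, where unconstrained deception is known to be easy, value-bound deception is complete for the existential theory of the reals.

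## 1 Introduction

*Stackelberg security games* (SSGs) describe how a *defender* should allocate scarce resources against an *attacker* who observes her strategy [Tambe, 2011]. The defender rarely knows the attacker's payoffs, so algorithms have been designed to learn her strategy from his responses [Letchford *et al.*, 2009; Blum *et al.*, 2014]. The attacker can exploit them through *imitative deception*, responding at all times as though he had other payoffs. Nguyen and Xu [2019] proved that an unconstrained imitator does best to make the defender play `Maximin`, whatever his true payoffs are.

In practice only some lies are credible. Nguyen and Xu therefore introduced *value-bound* constraints, which confine each payoff to an interval, and *target-limited* constraints, which allow lies at only $L$ targets. For these they solve two mixed integer programs per target, and they report exponentially growing running times.

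Their unconstrained theorem has a second reading. `Maximin` is the worst that any lie can do to the defender, so the attacker profits most by doing the most harm. This reading makes sense even when `Maximin` is out of reach, and it leads to the question of this paper:

*When the attacker's lies are constrained, is his best outcome still determined by how much he can harm the defender?*

### 1.1 Results and Implications

We answer yes for every *retractable* set of lies, meaning that a permitted lie stays permitted when it is moved toward the truth separately at each target. Scheduling constraints are allowed as long as coverage can be reduced. Let $w^*$ be the infimum of the defender's equilibrium utility over the permitted lies. The attacker's optimal utility is that of his true best response to the least coverage that gives the defender $w^*$ at every target (Theorem 1). The constraints therefore matter only through one number, and the result does not depend on equilibrium selection.

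This makes the mixed integer programs unnecessary. With $N$ targets and no schedules, we compute the optimal utility exactly in $O(N^2)$ arithmetic operations under value bounds that contain the truth, and in $O(N^2(L+1)^2)$ under target limits (Theorem 2). We also price lies in resources. With $1\le L<N$ lies of unrestricted size against $K$ resources, the optimal utility is that of facing `Maximin` with at most $K(N-1)/L$ resources (Corollary 2).

Finally, we show where tractability ends. Value bounds remain easy under schedules for which the defender can best respond efficiently, whereas target limits become NP-hard (Theorem 3). In normal-form games even value bounds are $\exists\mathbb R$-complete, and every optimal lie may be irrational (Theorem 4).

### 1.2 Additional Related Work

Gan *et al.* [2019a] obtained the `Maximin` theorem independently and designed defender policies against finitely many attacker types. Gan *et al.* [2019b] studied such policies in general Stackelberg games. For those games, Birmpas *et al.* [2020] proved that an outcome can be induced exactly when it gives the leader at least her maximin utility, and that an optimal lie can be found in polynomial time. Chen *et al.* [2023] showed that the follower can learn such a lie by queries. The last two works place no bounds on the fake payoffs and leave the constrained problem open. Theorem 4 settles its value-bound version.

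Shi *et al.* [2018] let the *defender* alter the attacker's payoffs, and gave polynomial algorithms for $L^0$ and $L^\infty$ budgets. There, the same player chooses the payoffs and the coverage. Here, one player chooses the payoffs, the other chooses the coverage, and the outcome is scored by the unaltered payoffs.

We borrow several tools. Lemma 1 is the known description of equilibria by the attacker's minimax level [Kiekintveld *et al.*, 2009; Korzhyk *et al.*, 2011]. Testing a defender utility through the coverage it requires appears in [Kiekintveld *et al.*, 2013] and [Gan *et al.*, 2019a]. Our exact algorithms use the parametric search of Megiddo [1979]. Berker *et al.* [2026] measure lies by resource augmentation in voting.

## 2 Preliminaries and Our Model

The targets are $[N]=\{1,\dots,N\}$. The defender protects a set of targets from a family that is closed under taking subsets. Her mixed strategies give a polytope $\mathbf X\subseteq[0,1]^N$ of coverage vectors. It is *down-closed*: if $\mathbf 0\le\mathbf x'\le\mathbf x\in\mathbf X$, then $\mathbf x'\in\mathbf X$. In a *basic game* there are $K$ resources and no schedules, so $\mathbf X=\{\mathbf x\in[0,1]^N:\sum_jx_j\le K\}$.

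The attacker attacks one target $j$, and the utilities are
$$U^d_j(x_j)=x_jR^d_j+(1-x_j)P^d_j,\qquad U^a_j(x_j)=x_jP^a_j+(1-x_j)R^a_j .$$
We assume $P^d_j<R^d_j$ and $P^a_j<R^a_j$, with no sign restrictions. We use these formulas for all $x_j\ge0$, and write $\Gamma(\mathbf x)=\arg\max_jU^a_j(x_j)$ for the true attack set.

The attacker's true payoff is $\theta=(P^a_j,R^a_j)_j$. He imitates a payoff $\hat\theta=(\hat P_j,\hat R_j)_j$ with $\hat P_j<\hat R_j$, chosen from a set $\Omega$. Its utilities are denoted $\hat U_j$, and those of a payoff $\theta'$ are denoted $U'_j$. The players then follow a *Strong Stackelberg Equilibrium* (SSE) of $\hat\theta$. This is a pair $(\mathbf x,j)$ that maximizes $U^d_j(x_j)$ subject to $\mathbf x\in\mathbf X$ and $j\in\arg\max_k\hat U_k(x_k)$.

Let $W(\hat\theta)$ be the defender's SSE utility. We compare
$$\mathrm{OPT}=\sup\{U^a_j(x_j):(\mathbf x,j)\text{ is an SSE of some }\hat\theta\in\Omega\}
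\qquad\text{and}\qquad w^*=\inf_{\hat\theta\in\Omega}W(\hat\theta).$$

**Definition 2.1.** A *retraction* of $\hat\theta$ is a payoff whose pair at each target $j$ is $(1-\lambda_j)(\hat P_j,\hat R_j)+\lambda_j(P^a_j,R^a_j)$, for some $\lambda_j\in[0,1]$. A nonempty set $\Omega$ is *retractable* if it contains all retractions of its members.

Value bounds that contain the truth are retractable. So are target limits, weighted $\ell_p$ budgets on the lie, and all intersections and unions of these. A retractable set contains $\theta$. Hence $U^{mm}\le w^*\le W(\theta)$, where $U^{mm}$ is the defender's `Maximin` utility.

## 3 Characterizing Constrained Imitative Deception

For a defender utility $w$, define
$$c_j(w)=\max\Big\{0,\ \frac{w-P^d_j}{R^d_j-P^d_j}\Big\},\qquad A(w)=\max_jU^a_j(c_j(w)).$$
Thus $c_j(w)$ is the least coverage that gives the defender at least $w$ at target $j$. The function $A$ is continuous and nonincreasing, and it does not involve $\Omega$.

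**Theorem 1.** *For any down-closed $\mathbf X$ and any retractable $\Omega$:*

1. *$\mathrm{OPT}=A(w^*)$. If $w^*=W(\theta)$, honesty is optimal.*
2. *For every $w$ with $w^*<w\le W(\theta)$, there is a payoff in $\Omega$ all of whose SSEs $(\mathbf x,j)$ satisfy $j\in\Gamma(\mathbf c(w))$ and $x_j=c_j(w)$.*
3. *For all sufficiently small $\epsilon\ge0$, every SSE $(\mathbf x,j)$ of a payoff in $\Omega$ with $U^a_j(x_j)\ge\mathrm{OPT}-\epsilon$ satisfies*
$$j\in\Gamma(\mathbf c(w^*)),\qquad 0\le x_j-c_j(w^*)\le\frac{\epsilon}{R^a_j-P^a_j}.$$

By part 3, near-optimal deception leaves the defender with nearly $\max\{w^*,P^d_j\}$. This is the worst the attacker could do to her, unless he attacks a target that is worth more than $w^*$ to her even when uncovered.

The vector $\mathbf c(w^*)$ need not be feasible. When its entries are at most one, it is the `Maximin` strategy of a basic game with $\sum_jc_j(w^*)$ resources. Constraints on lying thus act like additional resources. The zero-sum payoff gives $W=U^{mm}$, so the theorem recovers the optimal utility found by Nguyen and Xu.

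**Corollary 1.** *If $\Omega$ is retractable and contains the zero-sum payoff, then $\mathrm{OPT}=A(U^{mm})$.*

**Example 1** (An illustration of Theorem 1). There are 12 targets and one resource, and $U^d_j(x)=x$ for all $j$. The attacker's utility is $4(1-x)$ at targets 1 and 2, and $1-x$ elsewhere. He may tell lies of any size at $L$ targets. Lemma 4 below gives the following values.

| $L$ | $w^*$ | $\sum_jc_j(w^*)$ | $\mathrm{OPT}$ |
|---|---|---|---|
| 0 | 1/2 | 6 | 2 |
| 1 | 1/3 | 4 | 8/3 |
| 2 | 1/12 | 1 | 11/3 |

With one lie, he presents target 3 as a third valuable target. With two lies, he drops this decoy and presents targets 1 and 2 as ordinary. The second lie gains more than the first. So the rough concavity in $L$ that Nguyen and Xu observed on average can fail in an individual game.

**Example 2** (Failure without retractability). There are three targets and one resource. At targets 1 and 2, let $U^d_j(x)=x-1$ and $U^a_j(x)=1-x$. At target 3, let $U^d_3(x)=x$ and $U^a_3(x)=4(1-x)$. Let $\Omega$ contain only the true payoff and the zero-sum payoff.

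Then $w^*=-1/2$, $\mathbf c(w^*)=(1/2,1/2,0)$ and $A(w^*)=4$. However, honesty earns $8/9$ and the zero-sum lie earns $1/2$. In particular, Proposition 1 of [Nguyen and Xu, 2019], which assumes only that $\Omega$ contains the zero-sum payoff, needs a further hypothesis.

**Why retraction helps.** In Example 2, the zero-sum lie draws coverage away from target 3 but also removes it from the attack set. Retracting the lie until $\hat R_3=1/2$ brings it back, still uncovered, and earns 4. The proof shows that every harmful lie can be redirected in this way.

### Proof of Theorem 1

The proof has three steps.

#### Step 1: A Test for the Defender's Utility

Define
$$\hat z_j(v)=\max\Big\{0,\ \frac{\hat R_j-v}{\hat R_j-\hat P_j}\Big\},\qquad v(\hat\theta)=\min_{\mathbf x\in\mathbf X}\max_j\hat U_j(x_j).$$
We write $z_j$ and $z'_j$ for the corresponding functions of $\theta$ and $\theta'$.

**Lemma 1.** *Let $\hat v=v(\hat\theta)$. Then $\hat{\mathbf z}(v)\in\mathbf X$ if and only if $v\ge\hat v$. Moreover,*
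$$W(\hat\theta)=\max\{U^d_j(\hat z_j(\hat v)):\hat R_j\ge\hat v\},$$
*and every SSE $(\mathbf x,j)$ has $x_j=\hat z_j(\hat v)$ and $\hat U_j(x_j)=\hat v$.*

*Proof.* For $x_j\ge0$, we have $\hat U_j(x_j)\le v$ exactly when $x_j\ge\hat z_j(v)$. With down-closure, this gives the first claim.

If $j$ is a best response to $\mathbf x$, then $\hat U_j(x_j)\ge\hat v$. Hence $\hat R_j\ge\hat v$ and $x_j\le\hat z_j(\hat v)$. Conversely, every $j$ with $\hat R_j\ge\hat v$ is a best response to $\hat{\mathbf z}(\hat v)$, with utility $\hat v$. The remaining claims follow because $U^d_j$ is strictly increasing. □

Fix $w$, write $c_j=c_j(w)$, and let
$$h(\hat\theta)=\max_j\hat U_j(c_j).$$
Both $h(\hat\theta)$ and $v(\hat\theta)$ are continuous in $\hat\theta$, and $h(\theta)=A(w)$.

**Lemma 2.** *The following are equivalent: (i) $W(\hat\theta)\ge w$; (ii) $h(\hat\theta)\ge v(\hat\theta)$; (iii) $\hat{\mathbf z}(h(\hat\theta))\in\mathbf X$. If $h(\hat\theta)=v(\hat\theta)$, then every SSE $(\mathbf x,j)$ has $\hat U_j(c_j)=h(\hat\theta)$ and $x_j=c_j$.*

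*Proof.* For each $j$,
$$\hat U_j(c_j)\ge\hat v\iff\hat R_j\ge\hat v\text{ and }\hat z_j(\hat v)\ge c_j\iff\hat R_j\ge\hat v\text{ and }U^d_j(\hat z_j(\hat v))\ge w .$$
The equivalences now follow from Lemma 1.

If $h(\hat\theta)=\hat v$, then (i) holds, so every SSE target $j$ satisfies the displayed conditions. Thus $\hat v\le\hat U_j(c_j)\le h(\hat\theta)=\hat v$. Since also $\hat U_j(x_j)=\hat v$, we get $x_j=c_j$. □

#### Step 2: Redirecting a Harmful Lie

**Lemma 3.** *Suppose that $W(\hat\theta)<w$, and let $i\in\Gamma(\mathbf c)$. Then $\hat\theta$ has a retraction $\theta'$ with $U'_i(c_i)=h(\theta')<v(\theta')$.*

*Proof.* Let $u=\min\{A(w),h(\hat\theta)\}$. We adjust two kinds of targets.

- Retract target $i$ until $U'_i(c_i)=u$. This is possible because either $u=U^a_i(c_i)$ or $\hat U_i(c_i)\le u\le U^a_i(c_i)$.
- Retract each other target with $\hat U_j(c_j)>u$ until $U'_j(c_j)=u$. Such a target exists only if $u=A(w)$, and then $U^a_j(c_j)\le u$.

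Leave the remaining targets unchanged. Then $h(\theta')=u=U'_i(c_i)$.

At an adjusted target, $z'_j(u)=c_j\ge\hat z_j(h(\hat\theta))$. At any other target, $z'_j(u)=\hat z_j(u)\ge\hat z_j(h(\hat\theta))$. By Lemma 2, $\hat{\mathbf z}(h(\hat\theta))\notin\mathbf X$. Down-closure gives $\mathbf z'(u)\notin\mathbf X$, so $u<v(\theta')$. □

#### Step 3: Completing the Proof

*Part 2.* Let $w^*<w\le W(\theta)$. Choose $\hat\theta\in\Omega$ with $W(\hat\theta)<w$, choose $i\in\Gamma(\mathbf c)$, and take $\theta'$ from Lemma 3. Call the reported utility of target $j$ at coverage $c_j$ its *score*.

Retract all targets by a common fraction $\eta>0$, small enough that $h<v$ still holds. The score of $j$ becomes $(1-\eta)U'_j(c_j)+\eta U^a_j(c_j)$. Both terms are maximized by $i$, so:

> **(I)** Target $i$ has the highest score, and every target with the highest score lies in $\Gamma(\mathbf c)$.

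Now move continuously to $\theta$, restoring one target at a time and starting with $i$. Restoring $i$ weakly raises its score to $A(w)$, which preserves (I). After that, the score of each $j$ moves linearly between two numbers that are at most $A(w)$. If $j\notin\Gamma(\mathbf c)$, both numbers are strictly below $A(w)$. Thus (I) holds along the whole path.

The path consists of retractions of $\hat\theta$, so it stays in $\Omega$. It starts with $h<v$. It ends with $h\ge v$ by Lemma 2, because $W(\theta)\ge w$. Stop at the first point where $h=v$. There, Lemma 2 and (I) give part 2.

*Part 1.* Every SSE $(\mathbf x,j)$ of a payoff in $\Omega$ has $U^d_j(x_j)\ge w^*$. Therefore $x_j\ge c_j(w^*)$ and
$$U^a_j(x_j)\le U^a_j(c_j(w^*))\le A(w^*).\tag{1}$$
If $w^*<W(\theta)$, apply part 2 and let $w\downarrow w^*$. This gives $\mathrm{OPT}=A(w^*)$.

If $w^*=W(\theta)$, Lemma 2 gives $A(w)<v(\theta)$ for every $w>w^*$. Hence $A(w^*)\le v(\theta)$, which is the honest attacker's utility by Lemma 1.

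*Part 3.* Let $\epsilon$ be smaller than $A(w^*)-U^a_k(c_k(w^*))$ for every $k\notin\Gamma(\mathbf c(w^*))$. Each inequality in (1) has slack at most $\epsilon$. The second forces $j\in\Gamma(\mathbf c(w^*))$, and the first bounds $x_j-c_j(w^*)$. □

## 4 Computing Constrained Imitative Deception

We treat the two constraints of Nguyen and Xu together. At most $L$ targets may be misreported, and the pair at target $j$ must lie in a set $\Omega_j$. Each $\Omega_j$ is either unrestricted or a rectangle $[l^p_j,u^p_j]\times[l^r_j,u^r_j]$ that contains the true pair and has $u^p_j<l^r_j$. Value bounds alone are the case $L=N$. All inputs are rational.

**Theorem 2.**

1. *In a basic game, $w^*$ and $\mathrm{OPT}$ can be computed exactly in strongly polynomial time. This takes $O(N^2)$ arithmetic operations if $L=N$, and $O(N^2(L+1)^2)$ in general.*
2. *If $L=N$ and linear functions can be maximized over $\mathbf X$ in polynomial time, then $\mathrm{OPT}$ can be computed within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

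*In both cases, a payoff in $\Omega$ that earns at least $\mathrm{OPT}-\epsilon$ in each of its SSEs can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

We first reduce the problem to testing whether $w>w^*$, and then implement the test for each constraint. Fix $w$ and define
$$s_j=U^a_j(c_j),\qquad m_j=\inf_{\Omega_j}\hat U_j(c_j),$$
$$t_j(v)=\min\{c_j,z_j(v)\},\qquad y_j(v)=\min\Big\{c_j,\ \sup_{\Omega_j}\hat z_j(v)\Big\}.$$
For an unrestricted target, $m_j=-\infty$ and $y_j(v)=c_j$. For a rectangle, both extrema are attained at corners, because $\hat U_j(c_j)$ is linear in the pair and $(\hat R_j-v)/(\hat R_j-\hat P_j)$ is linear-fractional. In either case $m_j\le s_j$ and $t_j\le y_j$, and both $t_j$ and $y_j$ are nonincreasing in $v$.

For $T\subseteq[N]$, let $\mathbf x(T,v)$ have entries $y_j(v)$ on $T$ and $t_j(v)$ elsewhere. Let
$$v_T=\max\Big\{\max_jm_j,\ \max_{j\notin T}s_j\Big\}.$$

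**Lemma 4.** *We have $w>w^*$ if and only if $\mathbf x(T,v)\notin\mathbf X$ for some $T$ with $|T|\le L$ and some real $v\ge v_T$.*

*Proof.* Suppose that $W(\hat\theta)<w$ for some $\hat\theta\in\Omega$. Let $T$ be its set of misreported targets, and let $v=h(\hat\theta)$. Since $\hat U_j(c_j)\le v$ for all $j$, we have $v\ge v_T$ and $\hat{\mathbf z}(v)\le\mathbf x(T,v)$. Lemma 2 and down-closure give $\mathbf x(T,v)\notin\mathbf X$.

Conversely, take such $T$ and $v$. For each $j\in T$ we choose a pair in $\Omega_j$ with
$$\hat U_j(c_j)\le v\qquad\text{and}\qquad\hat z_j(v)=y_j(v).$$
If $j$ is unrestricted, take any pair with $\hat U_j(c_j)=v$. Otherwise take a corner that maximizes $\hat z_j(v)$. If that corner has $\hat U_j(c_j)>v$, move toward a corner attaining $m_j\le v$ until $\hat U_j(c_j)=v$.

Report the truth outside $T$, where $s_j\le v$ and so $z_j(v)=t_j(v)$. Then $h(\hat\theta)\le v$ and $\hat{\mathbf z}(v)=\mathbf x(T,v)\notin\mathbf X$. Thus $h(\hat\theta)<v(\hat\theta)$, and $W(\hat\theta)<w$. □

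By monotonicity, it suffices to try $v=v_T$. If $v_T=-\infty$, then $\mathbf x(T,v)=\mathbf c$ for every $v$.

**From the test to the exact value.** In basic games, our tests only add, compare, and multiply by numbers independent of $w$. Suppose that a test uses $\tau$ operations. Run it with $w$ symbolic, so that every comparison is between affine functions of $w$.

Maintain an interval $(\alpha,\beta)$, initially $\mathbb R$, such that $\alpha\le w^*<\beta$ and all earlier comparisons have constant outcomes on it. If the two sides of the next comparison cross at $\rho\in(\alpha,\beta)$, run the test numerically at $\rho$. Set $\beta=\rho$ if $\rho>w^*$, and set $\alpha=\rho$ otherwise.

At the end, the test has a single answer on $(\alpha,\beta)$. That answer is yes because $\beta>w^*$, so $\alpha=w^*$. This uses $O(\tau^2)$ operations. In the tests below, each coefficient is a sum of $O(N)$ constant-size expressions in the input, so all numbers have polynomial size.

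**From the test to a lie.** If the test fails at $W(\theta)$, report the truth. Otherwise use bisection to find $w\in(w^*,W(\theta)]$ with $A(w)\ge A(w^*)-\epsilon$. This is efficient because $A$ is Lipschitz with constant $\max_j(R^a_j-P^a_j)/(R^d_j-P^d_j)$. Lemmas 4 and 3 then construct $\theta'$ explicitly.

It remains to follow the path of Step 3. Polynomial-time linear optimization over $\mathbf X$ allows us to solve linear programs over $\mathbf X$ with explicit side constraints in polynomial time [Grötschel *et al.*, 1988]. Let $D$ be the maximum of $|U'_j(x)-U^a_j(x)|$ over all $j$ and $0\le x\le\max\{1,c_j\}$. Retracting by $\eta$ changes each of $h$ and $v$ by at most $\eta D$, so $\eta=(v(\theta')-h(\theta'))/(3D)$ suffices.

The stopping point is the first point of the path with $\hat{\mathbf z}(h)\in\mathbf X$.

- While $i$ is restored, $\hat z_i(h)=c_i$ and the other pairs are fixed. The least feasible $h$ is given by a linear program.
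- While $j\ne i$ is restored, $h=A(w)$ and only coordinate $j$ changes. A linear program finds its largest feasible value $\bar x_j$, if there is one. The stopping condition $\hat U_j(\bar x_j)\le A(w)$ is linear in $\lambda_j$.

### 4.1 Value-Bound Constraints

When $L=N$, the best choice is $T=[N]$. Lemma 4 becomes a single membership test:
$$w>w^*\iff\mathbf y\big(\max\nolimits_jm_j\big)\notin\mathbf X .$$
This takes $O(N)$ operations in a basic game, and polynomial time under the assumption of part 2. This proves Theorem 2 for $L=N$.

### 4.2 Target-Limited Constraints

Let $L<N$. Relabel the targets so that $s_1\ge\dots\ge s_{L+1}$ are the largest of the $s_j$. For $0\le k\le L$, put $v_k=\max\{\max_jm_j,\ s_{k+1}\}$.

If $k+1$ is the first target outside $T$, then $v_T=v_k$. Conversely, every $T\supseteq[k]$ has $v_T\le v_k$. So we must decide whether $\mathbf x(T,v_k)\notin\mathbf X$ for some $k$ and some $T\supseteq[k]$ with $|T|\le L$. In a basic game this can happen in two ways.

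- *The total exceeds $K$.* The total is maximized by adding to $[k]$ the $L-k$ remaining targets with the largest values of $y_j(v_k)-t_j(v_k)$.
- *An entry exceeds one.* Entry $j$ can be made $y_j(v_k)$ if $j\le k$ or $k<L$. Otherwise it is $t_j(v_k)$.

With linear-time selection, each $k$ takes $O(N)$ operations. Thus $\tau=O(N(L+1))$, which completes the proof of Theorem 2. □

The next two results use *ordered* true payoffs, meaning that $P^a_j>R^a_{j+1}$ for all $j<N$. Suppose that lies have unrestricted size and $\mathbf c\le\mathbf 1$. If $f$ is the first target outside $T$, then $v_T=s_f$, which exceeds the reward of every later target. Hence
$$\mathbf x(T,v_T)\text{ equals }\mathbf c\text{ on }T\cup\{f\}\text{ and is zero elsewhere.}\tag{2}$$

**Corollary 2.** *Suppose that lies have unrestricted size and $1\le L<N$. Then $\frac{L}{N-1}\mathbf c(w^*)\in\mathbf X$. In particular, a basic game has $\mathbf c(w^*)\le\mathbf 1$ and*
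$$\sum_jc_j(w^*)\le\frac{K(N-1)}{L}.$$
*This bound is attained for all $1\le K\le L<N$.*

*Proof.* Take $w=w^*$, $i\in\Gamma(\mathbf c)$ and $v=s_i$. Let $T$ be any set of $L$ targets other than $i$. By Lemma 4, $\mathbf x(T,v)\in\mathbf X$. This vector equals $\mathbf c$ on $T\cup\{i\}$, so $\mathbf c\le\mathbf 1$. Averaging over $T$ and using down-closure gives the bound.

For tightness, take ordered payoffs with $U^d_1(x)=K/L+x$ and $U^d_j(x)=x$ for $j\ge2$. At $w=K/L$ we have $\mathbf c=(0,K/L,\dots,K/L)$. The set $T\cup\{f\}$ contains target 1 and at most $L$ others, so every vector in (2) is feasible. Thus $w^*\ge K/L$. □

**Theorem 3.** *With target limits and lies of unrestricted size, computing $\mathrm{OPT}$ is NP-hard. This holds even if each resource protects at most one target, chosen from its own list.*

In these games the defender's best response is a bipartite matching problem. Value-bound deception is therefore easy in them by Theorem 2.

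*Proof.* We reduce from CLIQUE. Take a graph $(V,E)$ and $k\ge4$, and let $L=\binom k2$. We may assume that $L\le|E|$.

Target 1 has a resource of its own. The other targets are the edges, and each vertex has a resource that can protect one incident edge. Write $V(S)$ for the set of endpoints of $S\subseteq E$. By the fractional form of Hall's theorem,
$$\mathbf X=\Big\{\mathbf x\in[0,1]^N:\sum_{e\in S}x_e\le|V(S)|\text{ for all }S\subseteq E\Big\}.$$
Let $U^d_j(x)=x$, and use the ordered payoffs $R^a_j=1-2j$ and $P^a_j=-2j$.

For $w\in[0,1]$, the vectors in (2) equal $w$ on $\{1\}\cup S$, where $S$ ranges over all sets of at most $L$ edges. Since $0\le w^*\le1$, Lemma 4 gives
$$w^*=\min\Big\{1,\ \min_{1\le|S|\le L}\frac{|V(S)|}{|S|}\Big\}.$$

Put $w_0=2/(k-1)<1$. If $|V(S)|<k$, the ratio is at least $2/(|V(S)|-1)>w_0$. Otherwise it is at least $k/L=w_0$, with equality exactly when $S$ is the edge set of a $k$-clique. By Theorem 1, $\mathrm{OPT}=U^a_1(w^*)$. Hence $\mathrm{OPT}\ge U^a_1(w_0)$ exactly when the graph has a $k$-clique. □

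## 5 Value-Bound Deception in Normal-Form Games

Now let a leader choose a distribution over the rows of a bimatrix game, and let a follower choose a column. Their payoff matrices are $G$ and $F$, respectively. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

**Theorem 4.** *The following problem is $\exists\mathbb R$-complete. Given rational $G$, $F$ and $M$, decide whether there is a real matrix $\hat F$, with $|\hat F_{rj}-F_{rj}|\le1$ for all $r,j$, such that some SSE of $(G,\hat F)$ gives the follower true utility at least $M$. Moreover, there is a rational instance in which optimal matrices $\hat F$ exist and all have an irrational entry.*

We use the $\exists\mathbb R$-complete problem ETR-INV [Abrahamsen *et al.*, 2018]. It asks whether variables $\xi_1,\dots,\xi_p\in[1/2,2]$ can satisfy a given list of equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$. We encode these variables in the following certificate.

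**Lemma 5.** *The leader's SSE utility in $(G,\hat F)$ is at most $w$ if and only if there are multipliers $\mu_{jk}\ge0$ such that*
$$\sum_{k\ne j}\mu_{jk}\big(\hat F_{rk}-\hat F_{rj}\big)\ \ge\ G_{rj}-w\qquad\text{for all rows }r\text{ and columns }j.\tag{3}$$

*Proof.* The utility is at most $w$ exactly when the following holds for each $j$: every $\mathbf x\ge\mathbf 0$ with $\sum_rx_r(\hat F_{rk}-\hat F_{rj})\le0$ for all $k$ satisfies $\sum_rx_r(G_{rj}-w)\le0$. Apply Farkas' lemma to each $j$. □

*Proof of Theorem 4.* For membership, quantify over $\hat F$, $\mathbf x$ and $\mu$, and take a disjunction over the response $j$. Require that $\hat F$ obey the bounds and that $\mathbf x$ be a distribution. Require also that $j$ be a best response to $\mathbf x$ under $\hat F$, that its true utility be at least $M$, and that (3) hold with $w=\sum_rx_rG_{rj}$.

For hardness, take an ETR-INV instance. The game has the following $n$ columns: a column $0$, columns $1,\dots,p$, columns $\top$ and $\bot$, and two columns $e,e'$ for each product equation $e$. Call $0$ and all columns $e,e'$ *active*.

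We specify each follower entry by its permitted interval of length 2, whose midpoint is the true entry. An entry is *capped at $\beta$* if its interval is $[\beta-2,\beta]$. Unspecified leader entries equal $-8n$. Throughout, (3) is used with $w=0$.

*The special row.* In row $*$, all leader entries are 0 and all true follower entries are 2. Set $M=2$. In every other row the true follower entries will be at most 1. The follower therefore reaches $M$ exactly when the pure row $*$ is an SSE strategy. This happens exactly when the leader's SSE utility is at most 0. So the answer is yes if and only if (3) is solvable with a permitted $\hat F$.

*Linear rows.* Consider an active column $j$ and an inequality $\sum_{k\ne j}\beta_k\mu_{jk}\ge\gamma$ with all $|\beta_k|\le2$. Add a row $r$ in which entry $j$ has interval $[0,2]$, every other entry $k$ is capped at $\beta_k$, and $G_{rj}=\gamma$. Since $\hat F_{rk}-\hat F_{rj}\le\beta_k$, condition (3) implies the inequality.

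Using such rows, we impose the following conditions.

- The numbers $\xi_k:=\mu_{0k}$, for $k\in[p]$, lie in $[1/2,2]$ and satisfy all the linear equations of the instance.
- For each product equation $e$, written $\xi_a\xi_b=1$,
$$\mu_{0e}=1,\qquad\mu_{0e'}=\xi_a,\qquad\mu_{e\top}+\mu_{e\bot}=1,\qquad\mu_{e'e}=1.$$
- All other multipliers $\mu_{jk}$ with $j$ active are zero.

*Product rows.* For each such $e$, each $\sigma\in\{-1,1\}$ and each $\delta\in\{0,1\}$, add the following row $r$.

| Column | Follower's interval | Leader's entry |
|---|---|---|
| $0$ | $[0,2]$ | $\sigma\delta$ |
| $e$ | between $0$ and $2\sigma$ | $0$ |
| $e'$, if $\delta=1$ | between $0$ and $2\sigma$ | $0$ |
| $\top$ | capped at $2\sigma$ | $-8n$ |
| $b$ | capped at $-\sigma$ | $-8n$ |
| all others | capped at $0$ | $-8n$ |

*Soundness.* Suppose that (3) holds, and put $q=2\mu_{e\top}$. In the row above, the inequality for column $e$ gives $\hat F_{re}\le\sigma q$. If $\delta=1$, the inequality for column $e'$ gives $\hat F_{re'}\le\hat F_{re}$. If $\delta=0$, the cap gives $\hat F_{re'}\le0$. In both cases $\hat F_{re'}\le\delta\sigma q$. The inequality for column 0 now yields
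$$\sigma\delta\ \le\ \hat F_{re}+\xi_a\hat F_{re'}-\sigma\xi_b\ \le\ \sigma\big(q+\delta\xi_aq-\xi_b\big).\tag{4}$$
This holds for both signs $\sigma$, so $q+\delta\xi_aq-\xi_b=\delta$. Taking $\delta=0$ gives $q=\xi_b$. Taking $\delta=1$ then gives $\xi_a\xi_b=1$. Thus $\xi$ solves the instance.

*Completeness.* Given a solution $\xi$, use the multipliers listed above, with $\mu_{e\top}=\xi_b/2$. Set $\mu_{jk}=0$ for inactive $j$. Choose $\hat F$ as follows.

- Report row $*$ truthfully, and set every capped entry to its cap.
- In a linear row for column $j$, set entry $j$ to 0.
- In a product row, set entry 0 to 0. Set entry $e$ to $\sigma\xi_b$, and also entry $e'$ if $\delta=1$.

Substitution shows that (3) holds with equality wherever the leader's entry differs from $-8n$. Elsewhere it holds because all reported entries lie in $[-2,2]$ and all multipliers are at most 2.

*Irrationality.* With $\sigma=1$ and $\delta=0$, (4) forces $\hat F_{re}=\xi_b$. Apply the reduction to the system $\xi_1=1$, $\xi_1+\xi_2=\xi_3$, $\xi_2\xi_3=1$. The largest possible utility, 2, is attained, and every matrix attaining it contains the entry $(1+\sqrt5)/2$. □

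If the intervals may have different lengths, including zero, the hardness extends to approximation. Fix all follower entries of row $*$ at an arbitrary $M\ge2$. In a yes-instance the follower earns $M$. In a no-instance the leader's SSE utility is positive for every permitted $\hat F$. Removing any weight from row $*$ and rescaling then preserves best responses and raises her utility. Hence no SSE uses that row, and the follower earns at most 1.

## 6 Summary

We studied imitative deception when only some lies are permitted. In single-attack security games with down-closed coverage and retractable lies, the attacker's optimal utility is determined by the lowest utility he can inflict on the defender. This extends the `Maximin` theorem and gives strongly polynomial algorithms for the optimal utility under value bounds and target limits in basic games. Target limits become NP-hard with schedules, and value bounds become $\exists\mathbb R$-complete in normal-form games. Our characterization does not cover simultaneous attacks or schedules whose coverage cannot be reduced.
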